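\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\re}{Re}

\title{The optimal rate of dynamic boundary stabilization for multi-dimensional symmetric hyperbolic systems with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the supremum of the decay rates attainable by acting on the whole boundary of a bounded Lipschitz domain for a linear symmetric hyperbolic system with constant coefficients. The dimension, the source matrix and the multiplicities of the characteristics are arbitrary. The supremum is given by an algebraic formula and does not depend on the domain. Every smaller rate is achieved by an infinite-dimensional dynamic feedback which measures only the outgoing variables. Exact controllability holds if and only if the group velocities stay away from zero, and we find the minimal time in convex domains. For $L^2$ data the boundary signals are distributions; for compatible $H^1$ data they are square integrable. A three-dimensional relaxation system shows that square-integrable signals do not suffice for $L^2$ data.
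\end{abstract}

\noindent\textbf{Keywords:} {\small Boundary stabilization, Optimal decay rate, Hyperbolic relaxation systems, Variable multiplicities, Exact controllability, Saint-Venant equations.}

\section{Introduction}

The subject of this paper is the boundary control of
\begin{equation}\label{sys}
U_t+\cL U=0,\qquad \cL=\sum_{j=1}^d A_j\partial_{x_j}+B,
\end{equation}
in a bounded Lipschitz domain $\Omega\subset\R^d$. The $N\times N$ matrices $A_j$ and $B$ are real and constant, and the $A_j$ are symmetric. Linearized models of shallow water, gases, plasmas and discrete-velocity kinetics have this form. We ask which of these systems can be stabilized from the boundary, and how fast.

In one dimension, Lyapunov functions \cite{BC} and backstepping \cite{HDVK} give a rich theory. If no characteristic speed vanishes, any coupling can be stabilized, and the minimal time of exact controllability does not depend on it \cite{HO}. A system with a zero speed is treated in \cite{WY}.

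In several dimensions, Yang and Yong \cite{YY} stabilized relaxation systems which satisfy the structural stability condition of \cite{Yong}. They assumed in addition that the undamped block of some combination of the $A_j$ is definite, and they suggested that this assumption could be weakened. The linear matrix inequality of Herty and Thein \cite{HT} and the interior hypothesis of the quasilinear theory \cite{Yang} are also definiteness conditions. The exact controllability theorem of \cite{LLWY} needs a definite combination of the full matrices $A_j$, which for shallow water means supercritical flow. Backstepping has been extended to systems with collinear velocities \cite{Bel}.

Without a definite direction two difficulties appear. First, the eigenvalues of the symbol may cross. Near a crossing, energy does not follow individual rays, and the source term couples the branches at arbitrarily high frequencies. Second, the symbol is usually singular in some directions. Waves of very short length can then oscillate slowly in time, and the problem does not reduce to finitely many unstable modes.

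We handle both difficulties by attaching to \eqref{sys} a compact family of smaller systems, its limits at high frequency. Some of them contain no space derivatives. We prove that the slowest decay rate $\nu_*$ of these ordinary differential equations is exactly the supremum of the rates attainable from the boundary (Theorem \ref{t1}). Nothing is assumed about $d$, $B$ or the multiplicities. For relaxation systems this replaces the definiteness assumption of \cite{YY} by a necessary and sufficient condition (Corollary \ref{c1}). The same method characterizes exact controllability and gives the minimal time in convex domains, independently of $B$ (Theorem \ref{t2}).

Our controls act on the whole boundary and our feedback is dynamic, whereas the laws of \cite{HT,YY} are static. For $L^2$ data our boundary conditions hold in a weak sense. Theorem \ref{t3} shows that the usual class of square-integrable signals is too small for a general theory: it fails for a three-dimensional relaxation system with $\nu_*=+\infty$.

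Several ideas are borrowed. Controlling through a larger domain goes back to Russell \cite{Rus} and, for constant coefficients, to Littman \cite{Lit}. The role of rays is that of Bardos, Lebeau and Rauch \cite{BLR}. Our limit systems are matrix analogues of H\"ormander's localizations at infinity \cite[Chapter 10]{Hor}, and are related to limit operators \cite{RRS} and to the tangent systems of \cite{MZ}. The use of Gaussians in Lemma \ref{ray} follows the idea behind the microlocal proof of Holmgren's theorem \cite[Chapter 8]{Hor}.

\section{Preliminaries}

We write $A(\xi)=\sum\xi_jA_j$ and denote $L^2$ norms by $\|\cdot\|$. Complex solutions are allowed, since their real and imaginary parts are solutions. The group $S(t)=e^{-t\cL}$ acts on each $H^s(\R^d)$, with norm at most $e^{\|B\||t|}$. A system with a constant symmetrizer $A_0$ takes the form \eqref{sys} in the unknown $A_0^{1/2}U$.

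Let $\bn$ be the outward unit normal. The outgoing and incoming variables $\zeta_+(U)$ and $\zeta_-(U)$ are the orthogonal projections of $U$ onto the positive and negative subspaces of $A(\bn)$. A \emph{weak solution} with initial value $U_0$ is a function $U$ which vanishes for $t<0$, belongs to $L^2((0,T)\times\Omega)$ for each finite $T$, and satisfies
\begin{equation}\label{weak}
(\partial_t+\cL)U=\delta_{t=0}\otimes U_0
\end{equation}
in $\R\times\Omega$. No boundary condition is imposed, so this notion covers every way of acting on the boundary.

\medskip\noindent\textbf{Group velocities.}
Let $a(\xi)$ be a Hermitian matrix depending linearly on $\xi\in\R^d$. A vector $\omega\ne0$ is \emph{regular} if the number of distinct eigenvalues of $a(\omega)$ is maximal. Regular vectors form an open dense cone. Near each of them the distinct eigenvalues $\lambda_l$ and the eigenprojections $\pi_l$ are smooth. Differentiating $a\pi_l=\lambda_l\pi_l$ gives
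\begin{equation}\label{gv}
\pi_l(\omega)a(\eta)\pi_l(\omega)=(\nabla\lambda_l(\omega)\cdot\eta)\,\pi_l(\omega).
\end{equation}
For $a=A$, let $\cV$ be the closure of the set of all $\nabla\lambda_l(\omega)$ with $\omega$ regular. For $K\subset\R^d$ put
\[
T(K)=\sup\{T\ge0:\ x_0+[0,T]v\subset K\text{ for some }x_0\in K,\ v\in\cV\}.
\]

\medskip\noindent\textbf{Limit pairs.}
For a subspace $E\subset\C^N$ with orthogonal projection $\Pi_E$, let $C_E=\Pi_EC|_E$ be the compression of a matrix $C$. If $M$ is Hermitian on $E$, set
\[
R(E,M)=(I+iM)^{-1}\Pi_E .
\]
By the Cayley transform, a matrix $R$ has this form exactly when $2R-I$ is unitary, and it then determines $(E,M)$. This applies to every element of the compact set
\[
\cR=\text{closure of }\big\{\big(I+i(A(\xi)-\tau)\big)^{-1}:\ (\tau,\xi)\in\R\times\R^d\big\}.
\]
We call $(E,M)$ a \emph{limit pair} if $E\neq\{0\}$ and $R(E,M)\in\cR$. There is then a \emph{generating sequence} $(\tau_n,\xi_n)$, meaning that
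\[
H_n=A(\xi_n)-\tau_n,\qquad R_n=(I+iH_n)^{-1}\longrightarrow R=R(E,M).
\]
Thus $E$ collects the eigenvectors of $H_n$ whose eigenvalues stay bounded, and $M$ records the limits of those eigenvalues.

A limit pair is \emph{standing} if $A_E(\eta)=0$ for all $\eta$. We define
\begin{equation}\label{nu}
\nu_*=\inf\big\{\re\mu:\ \mu\in\operatorname{spec}(iM+B_E),\ (E,M)\text{ is a standing pair}\big\},
\end{equation}
with $\nu_*=+\infty$ if there is no standing pair.

\begin{lemma}\label{pairs}
\begin{enumerate}
\item[(a)] If $(E,M)$ is a limit pair, so are $(E,-M)$, $(E,0)$ and $(E,M+A_E(\eta)-\sigma)$ for all $(\sigma,\eta)\in\R\times\R^d$.
\item[(b)] If $(E,M)$ is a limit pair and $F$ is an eigenspace of $A_E(\omega)$, then $(F,M_F)$ is a limit pair.
\item[(c)] A vector $v$ lies in $\cV$ if and only if some limit pair has $A_E(\eta)=(v\cdot\eta)I$ for all $\eta$.
\item[(d)] If $(E,M)$ is standing, then $E\subset\ker A(\omega)$ for some $\omega\neq0$.
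\item[(e)] The number $\nu_*$ is finite if and only if $0\in\cV$. In that case it is an eigenvalue of $iM+B_E$ for some standing pair.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replacing $H_n$ by $-H_n$ gives $(E,-M)$. For $0<\varepsilon<1$,
\[
(I+i\varepsilon H_n)^{-1}=R_n\big(\varepsilon+(1-\varepsilon)R_n\big)^{-1}\to R(E,\varepsilon M),
\]
and letting $\varepsilon\to0$ gives $(E,0)$. Next let $C=A(\eta)-\sigma$. The matrices $R_n'=(I+iH_n+iC)^{-1}\in\cR$ satisfy $R_n'=R_n(I-iCR_n')$. If $R'$ is a limit point, then $y=R'f$ solves $y=R(f-iCy)$. This says that $y\in E$ and $(I+iM+iC_E)y=\Pi_Ef$. Hence $R'=R(E,M+C_E)$.

(b) Let $F=\ker C$ with $C=A_E(\omega)-\lambda$. The vectors $y_k=R(E,M+kC)f$ are bounded and satisfy $Cy_k=O(1/k)$ and $\Pi_F(I+iM)y_k=\Pi_Ff$. So $y_k\to R(F,M_F)f$, and we use (a) and the closedness of $\cR$.

(c) Suppose $A_E(\eta)=(v\cdot\eta)I$. By density we may take the $\xi_n$ regular. Since $R\ne0$, the $H_n$ have unit eigenvectors $r_n$ with bounded eigenvalues $h_n$. As $r_n=(1+ih_n)R_nr_n$, a subsequence converges to a unit vector of $E$. By \eqref{gv} the vectors $(\langle A_jr_n,r_n\rangle)_j$ are group velocities, and they tend to $v$.

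Conversely, $(\C^N,0)$ is a limit pair, so $\pi_l(\omega)\in\cR$ by (b). Limits of these projections lie in $\cR$, and \eqref{gv} passes to the limit.

(d) If $(\tau_n,\xi_n)$ has a bounded subsequence, then $E=\C^N$ and $A=0$. Otherwise divide the bounded matrices $H_nR_n$ by $|(\tau_n,\xi_n)|$. In the limit $(A(\omega)-\lambda)R=0$ for some $(\lambda,\omega)\ne0$. Compression to $E$ gives $\lambda=0$.

(e) The first claim follows from (c) and $|\re\mu|\le\|B\|$. By (a) we may add real constants to $M$, so it suffices to consider real $\mu$ in \eqref{nu}. Therefore $\nu_*$ is the least $\mu$ on the compact set of triples $(\mu,R,r)\in\R\times\cR\times\C^N$ with
\begin{equation}\label{alg}
|r|=1,\qquad r=R\big((1+\mu)r-Br\big),\qquad RA_jR=0\quad(1\le j\le d).
\end{equation}
This proves the second claim.
\end{proof}

The families $A$ and $-A$ have the same limit pairs, and their sets $\cV$ differ by a sign. With (a), this shows that $\cL$ and its adjoint $\cL^*$ have the same $\nu_*$ and the same $T(K)$. Replacing $\cL$ by $\cL-\nu$ replaces $\nu_*$ by $\nu_*-\nu$.

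\begin{remark}\label{r1}
By \eqref{alg} and the Tarski--Seidenberg theorem, $\nu_*$ is a semi-algebraic function of the coefficients. If the multiplicities are constant for $\xi\ne0$, the spectral gaps grow like $|\xi|$. The standing spaces are then the eigenspaces with $\nabla\lambda_l(\omega)=0$, and $M$ is scalar.

Crossings give further pairs. For $A=a\oplus(-a)$ with $a(\xi)=\left(\begin{smallmatrix}0&\xi_2\\ \xi_2&\xi_1\end{smallmatrix}\right)$, the sequence $\tau_n=0$, $\xi_n=(n^2,cn)$ generates a standing pair with $\dim E=2$ and $M=\operatorname{diag}(-c^2,c^2)$.
\end{remark}

Each limit pair carries a \emph{limit system} for an $E$-valued unknown:
\begin{equation}\label{lim}
W_t+\sum_j(A_j)_EW_{x_j}+(iM+B_E)W=0 .
\end{equation}

\begin{lemma}\label{pass}
Let $(\tau_n,\xi_n)$ generate $(E,M)$, let $O\subset\R^d$ be open, and let $T_n\to T\in(0,\infty]$. Suppose that $U_n$ vanishes for $t<0$ and satisfies \eqref{weak} in $(-\infty,T_n)\times O$ with initial value $U_n^0$. If
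\[
V_n=e^{i(\tau_nt-\xi_n\cdot x)}U_n\to W,\qquad V_n^0=e^{-i\xi_n\cdot x}U_n^0\to V^0
\]
as distributions, then $W$ is $E$-valued and solves \eqref{lim} for $t<T$ with initial value $\Pi_EV^0$, in the sense of \eqref{weak}.
\end{lemma}

\begin{proof}
We have $(\partial_t+iH_n+\cL)V_n=\delta\otimes V_n^0$. Multiplying by $R_n$ gives
\[
V_n=R_n\big(\delta\otimes V_n^0-(\partial_t+\cL-1)V_n\big).
\]
The same identity follows for $W$, $R$ and $V^0$. So $W$ is $E$-valued, and it remains to apply $I+iM$.
\end{proof}

\section{Main results}

Fix $\chi\in C^\infty(\R^d;[0,1])$ which vanishes exactly on $\overline\Omega$ and equals $1$ outside a ball. The controller has states $Z$ and $Y$, and it is specified by two bounded operators $P_1,P_2$ on $L^2(\R^d)$:
\begin{equation}\label{ctrl}
\begin{aligned}
Z_t+\cL Z&=-\chi^2P_1Y&&\text{in }\R^d\setminus\overline\Omega,\\
Y_t+\cL Y&=-\chi^2P_1Y-P_2\chi^2(Y-Z)&&\text{in }\R^d.
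\end{aligned}
\end{equation}
It is connected to \eqref{sys} only through
\begin{equation}\label{bc}
\zeta_+(Z)=\zeta_+(U),\qquad \zeta_-(U)=\zeta_-(Z)\qquad\text{on }\partial\Omega .
\end{equation}
The first relation feeds the measurement into the controller. The second is the control law.

Let $X$ equal $U$ in $\Omega$ and $Z$ outside. Conditions \eqref{bc} say that $A(\bn)(U-Z)=0$, that is, that the equation for $X$ holds across $\partial\Omega$ in the sense of distributions. For $L^2$ solutions we take this as their definition. The closed loop is then a bounded perturbation of a Cauchy problem for $(X,Y)$, so it is well posed in $L^2(\R^d)$. When $X(t)\in H^1(\R^d)$, conditions \eqref{bc} hold between ordinary traces in $L^2(\partial\Omega)$.

\begin{theorem}\label{t1}
For every system \eqref{sys}, every bounded Lipschitz domain $\Omega$ and every $\nu\in\R$, the following are equivalent.
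\begin{enumerate}
\item[(a)] $\nu<\nu_*$.
\item[(b)] Each $U_0\in L^2(\Omega)$ is the initial value of a weak solution with $e^{\nu t}U\in L^2((0,\infty)\times\Omega)$.
\item[(c)] There are $P_1,P_2$ and $\nu'>\nu$ such that, for each integer $s\ge0$, the solutions of \eqref{sys}, \eqref{ctrl}, \eqref{bc} satisfy
\[
\|(X,Y)(t)\|_{H^s(\R^d)}\le C_se^{-\nu't}\|(X,Y)(0)\|_{H^s(\R^d)},\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

Thus exponential stabilization is possible if and only if $\nu_*>0$. If $\nu<\nu_*$ and the controller starts from rest, then $\|U(t)\|\le Ce^{-\nu t}\|U_0\|$.

Under the structural stability condition, a linear change of unknowns brings the system to the form \eqref{sys} with
\begin{equation}\label{ssc}
B=\begin{pmatrix}0&0\\0&e\end{pmatrix},\qquad e+e^T>0;
\end{equation}
see \cite[Section 2]{YY}. Here both the criterion and the controller simplify.

\begin{corollary}\label{c1}
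Assume \eqref{ssc}. Then $\nu_*>0$ if and only if
\begin{equation}\label{crit}
E\cap\ker B=\{0\}\quad\text{for every standing pair }(E,M).
\end{equation}
In that case the controller $Z_t+\cL Z=-\chi^2Z$, connected by \eqref{bc}, makes $X$ decay exponentially in $H^s(\R^d)$ for each integer $s\ge0$.
\end{corollary}

Assumption (iii) of \cite{YY} says that some $A(m)$ is definite on $\ker B$. It implies \eqref{crit}, because $\langle A(m)r,r\rangle=0$ on a standing space. By Lemma \ref{pairs}(d), \eqref{crit} also holds if $\ker A(\omega)\cap\ker B=\{0\}$ for all $\omega\ne0$, and hence under the Shizuta--Kawashima condition \cite{SK}.

\begin{theorem}\label{t2}
Let $B$ be arbitrary.
\begin{enumerate}
\item[(a)] If $T>T(\overline\Omega)$ and $s\ge0$ is an integer, then any $U_0,U_1\in H^s(\Omega)$ are joined by a solution $U\in C([0,T];H^s(\Omega))$ of \eqref{sys}.
\item[(b)] If $T<T(\Omega)$, then some $U_0\in L^2(\Omega)$ has no weak solution vanishing for $t>T$.
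\end{enumerate}
Hence exact controllability, in the sense of (a), holds in some time if and only if $0\notin\cV$. For convex $\Omega$, the infimum of the control times is $T(\Omega)$.
\end{theorem}

For $s\geq1$ the control $\zeta_-(U)$ is square integrable, and by the energy estimate it determines $U$ among $H^1$ solutions. For $s=0$ one cannot expect this regularity. We say that a weak solution has \emph{square-integrable signals} if there is $g\in L^2((0,\infty)\times\partial\Omega)$, which stands for $\zeta_++\zeta_-$, such that
\begin{equation}\label{green}
\int_\Omega\langle U_0,\phi(0)\rangle=\int_0^\infty\!\!\int_\Omega\langle U,\cL^*\phi-\phi_t\rangle+\int_0^\infty\!\!\int_{\partial\Omega}\langle g,A(\bn)\phi\rangle
\end{equation}
for all $\phi\in C_c^\infty(\R^{1+d})$.

\begin{theorem}\label{t3}
There is a system with $d=3$ and $N=6$, satisfying \eqref{ssc} and $0\notin\cV$, with the following property. In the pipe $\Omega=\{x_1^2+x_2^2<1,\ 0<x_3<1\}$, some $U_0\in L^2(\Omega)$ has no weak solution in $L^2((0,\infty)\times\Omega)$ with square-integrable signals.
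\end{theorem}

Theorem \ref{t3} is proved in Section \ref{se5}. The other results rest on three lemmas. The first turns solutions which almost stay in $\Omega$ into a solution of a limit system which stays there exactly.

\begin{lemma}\label{comp}
Let $T_n\to T\in(0,\infty]$ and $U_n(t)=S(t)U_n(0)$, with
\[
\|U_n(0)\|=1,\qquad\sup_n\sup_{0\le t\le T_n}\|U_n(t)\|<\infty,\qquad\int_0^{T_n}\|\chi U_n\|^2dt\to0 .
\]
Then some limit system has a nonzero solution $W\in C([0,T);H^{-d}(\R^d))$ with
\begin{equation}\label{trap}
\operatorname{supp}W(t)\subset\overline\Omega\quad(0\le t<T),\qquad\int_0^T\frac{\|W(t)\|_{H^{-d}}^2}{(1+t)^2}\,dt<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Take $\theta\in C_c^\infty(\R^d)$ equal to $1$ near $\operatorname{supp}(1-\chi)$. The function $(1-\theta)U_n$ solves \eqref{sys} with source $-A(\nabla\theta)U_n$. Both this function and the source are bounded pointwise by $C|\chi U_n|$. The energy estimate from time $t$ back to time $0$, averaged over a fixed short interval, gives $\|(1-\theta)U_n(0)\|\to0$. We may thus assume $\|\theta U_n(0)\|\ge1/2$.

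Choose positive $\varepsilon_n\to0$ with $\int_0^{T_n}\|\chi U_n\|^2dt\le\varepsilon_n$. Write $e_\xi=e^{-i\xi\cdot x}$ and set
\begin{align*}
J_n(\xi)&=\|e_\xi U_n(0)\|_{H^{-d}}^2+\int_0^{T_n}\Big(\frac{\|e_\xi U_n\|_{H^{-d}}^2}{(1+t)^2}+\frac{\|e_\xi\chi U_n\|_{H^{-d}}^2}{\varepsilon_n}\Big)dt,\\
K_n(\xi)&=\|e_\xi\theta U_n(0)\|_{H^{-d-1}}^2 .
\end{align*}
For $m>d/2$, the theorems of Plancherel and Fubini give
\[
\int_{\R^d}\|e_\xi f\|_{H^{-m}}^2\,d\xi=c_m\|f\|^2,\qquad0<c_m<\infty .
\]
So $\int J_n$ is bounded above and $\int K_n$ is bounded away from zero. Consequently there are $\xi_n$ with $J_n(\xi_n)<CK_n(\xi_n)$, where $C$ is independent of $n$. Rescale $U_n$ so that $K_n(\xi_n)=1$. Along a subsequence, $e_{\xi_n}U_n(0)$ converges weakly in $H^{-d}$ to some $V^0$. Multiplication by $\theta$ is compact from $H^{-d}$ to $H^{-d-1}$, so $V^0\ne0$.

We may also assume that orthonormal eigenbases of $A(\xi_n)$ converge. One of the limit vectors, say $r=\lim r_n$, has $\langle V^0,r\rangle\neq0$ as a distribution. Let $\tau_n$ be the eigenvalue belonging to $r_n$. A further subsequence has $R_n\to R(E,M)$. From $R_nr_n=r_n$ we get $r\in E$, and hence $\Pi_EV^0\ne0$.

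Extend $e^{i\tau_nt}e_{\xi_n}U_n$ by zero outside $[0,T_n]$. Since $J_n(\xi_n)\le C$, a subsequence has a weak limit $W$ which satisfies $\chi W=0$ and the integral bound in \eqref{trap}. By Lemma \ref{pass} and uniqueness for the Cauchy problem, $W$ is the solution of \eqref{lim} with initial value $\Pi_EV^0$. In particular it is continuous in $t$ and nonzero.
\end{proof}

The second lemma is the main step. It shows that a solution with compact support detects an ordinary ray, whatever the crossings are.

\begin{lemma}\label{ray}
Let $W\in C([0,T);H^{-d})$ be a nonzero solution of a limit system which satisfies \eqref{trap}. Then $x_0+[0,T)v\subset\overline\Omega$ for some $x_0$ and some $v\in\cV$. If $T=\infty$, there is a standing pair $(F,M')$ such that $iM'+B_F$ has an eigenvalue with nonnegative real part.
\end{lemma}

\begin{proof}
Put $a=A_E$, $b=iM+B_E$ and $L(\eta)=ia(\eta)+b$, so that $\widehat W(t,\eta)=e^{-tL(\eta)}\widehat W(0,\eta)$. Fix a unit vector $\omega$ which is regular for $a$. For integers $k\ge1$ define
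\[
\widehat W_k(t,\eta)=e^{-|\eta-k\omega|^2/(2k)}\,\widehat W(t,\eta),\qquad m_k=\|W_k(0)\| .
\]

\emph{Step 1: $m_k$ is not exponentially small.} Suppose that $m_k\le Ce^{-ck}$ for all $k$, with $c>0$. The Gaussian is at least $e^{-1}$ where $|\eta-k\omega|^2\le2$. Hence
\[
\int_{y\perp\omega,\ |y|\le1}\ \sum_ke^{ck}\int_{k-1}^k|\widehat W(0,y+s\omega)|^2\,ds\,dy<\infty .
\]
Fix $y$ for which the sum is finite, and let $\phi(s)$ be a component of $\widehat W(0,y+s\omega)$. By Jensen's inequality, $\int_{k-1}^k\log^-|\phi|\,ds\ge ck/2-C$. Therefore
\[
\int_\R\frac{\log^-|\phi(s)|}{1+s^2}\,ds=\infty .
\]
Since $W(0)$ has compact support, $\phi$ is entire of exponential type and polynomially bounded on $\R$. For such a function the last integral is finite unless $\phi\equiv0$ \cite[Chapter III]{Koo}. So the entire function $\widehat W(0,\cdot)$ vanishes on a set of positive measure in $\R^d$, and $W=0$. This is a contradiction.

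We may thus pass to a subsequence with $m_k\ge e^{-o(k)}$. Put $w_k=W_k/m_k$.

\emph{Step 2: localization.} For each $t\in[0,T)$ and $\varepsilon>0$,
\begin{equation}\label{loc}
\int_{|\eta-k\omega|>\varepsilon k}|\widehat w_k(t,\eta)|^2d\eta\to0,\qquad
\int_{\operatorname{dist}(x,\Omega)>\varepsilon}|w_k(t,x)|^2dx\to0 .
\end{equation}
Indeed, both integrals are $O(e^{-c_\varepsilon k})$ with $W_k$ in place of $w_k$. For the first this follows from $W(t)\in H^{-d}$. For the second, $W_k(t)$ is the convolution of $W(t)$, which is supported in $\overline\Omega$, with $(k/2\pi)^{d/2}e^{ik\omega\cdot x-k|x|^2/2}$.

\emph{Step 3: selection of a branch.} Along a further subsequence, one eigenprojection $\pi=\pi_l(\omega)$ of $a(\omega)$ satisfies
\begin{equation}\label{mass}
\|\pi w_k(0)\|^2\ge1/N .
\end{equation}
Let $F$ be its range, $\lambda=\lambda_l$ and $v=\nabla\lambda(\omega)$. By \eqref{gv} and Lemma \ref{pairs}(b),(c), $(F,M_F)$ is a limit pair, $A_F(\eta)=(v\cdot\eta)I$, and $v\in\cV$.

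For large $\eta$ in a small cone about $\omega$, let $p(\eta)$ be the spectral projection of $L(\eta)$ for the eigenvalues within distance $\|b\|$ of $i\lambda(\eta)$. The gaps of $a(\eta)$ are of order $|\eta|$, so $p(\eta)=\pi_l(\eta)+O(|\eta|^{-1})$. Since $a-\lambda$ annihilates $\pi_l$ on both sides,
\[
\beta(\eta):=(L-i\lambda)p=pbp+i(p-\pi_l)(a-\lambda)(p-\pi_l)=\pi_lb\pi_l+O(|\eta|^{-1}),
\]
where all functions are evaluated at $\eta$. Thus $p(\eta)\to\pi$ and $\beta(\eta)\to\beta_0:=\pi b\pi$ when $|\eta|\to\infty$ and $\eta/|\eta|\to\omega$. Moreover $pe^{-tL}=e^{-it\lambda}e^{-t\beta}p$.

Choose a real $\tilde\lambda\in C_c^\infty(\R^d)$ equal to $\lambda$ near $\omega$, and put $\Lambda_k(\eta)=k\tilde\lambda(\eta/k)$ and $D=-i\nabla$. The preceding identity and the first limit in \eqref{loc} give, for each $t$,
\[
\|\pi w_k(t)-e^{-t\beta_0}z_k(t)\|\to0,\qquad z_k(t):=e^{-it\Lambda_k(D)}\pi w_k(0).
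\]
As $e^{-t\beta_0}$ is an invertible constant matrix, \eqref{loc} also holds for $z_k$.

\emph{Step 4: the ray.} Along a subsequence, $|z_k(0)|^2dx$ converges weakly to a measure $\rho$. It is nonzero by \eqref{loc} and \eqref{mass}. For fixed $\gamma\in\R^d$,
\[
e^{it\Lambda_k(D)}e^{i\gamma\cdot x}e^{-it\Lambda_k(D)}=e^{i\gamma\cdot x}e^{it(\Lambda_k(D+\gamma)-\Lambda_k(D))},
\]
and $\Lambda_k(\eta+\gamma)-\Lambda_k(\eta)\to v\cdot\gamma$ when $\eta/k\to\omega$. Using \eqref{loc}, we obtain
\[
\int e^{i\gamma\cdot x}|z_k(t)|^2dx\to\int e^{i\gamma\cdot(x+tv)}d\rho(x).
\]
So $|z_k(t)|^2dx$ converges to the translate of $\rho$ by $tv$. By \eqref{loc} this translate is carried by $\overline\Omega$. Any $x_0\in\operatorname{supp}\rho$ gives the required ray.

\emph{Step 5: the case $T=\infty$.} Now $v=0$, so $(F,M_F)$ is standing. On $F$ we have $\beta_0=iM_F+B_F$. Suppose that all its eigenvalues have negative real part. Then the same is true of $L(\eta)$ on the range of $p(\eta)$, for large $\eta$ in a smaller cone. By \eqref{trap},
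\[
\int_0^\infty(1+t)^{-2}|e^{-tL(\eta)}\widehat W(0,\eta)|^2dt<\infty\quad\text{for almost every }\eta .
\]
Hence $p(\eta)\widehat W(0,\eta)=0$ for almost all large $\eta$ in that cone. With \eqref{loc} this gives $\|\pi w_k(0)\|\to0$, which contradicts \eqref{mass}.
\end{proof}

\begin{lemma}\label{obs}
(a) If $T>T(\overline\Omega)$, then $\|f\|^2\le C\int_0^T\|\chi S(t)f\|^2dt$ for all $f\in L^2(\R^d)$.

(b) If $\nu_*>0$, there are $T,C>0$ such that, for all $f\in L^2(\R^d)$,
\begin{equation}\label{wobs}
\|S(T)f\|\le\tfrac12\|f\|+C\Big(\int_0^T\|\chi S(t)f\|^2dt\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
If (a) fails, Lemmas \ref{comp} and \ref{ray} give a ray of duration $T$ in $\overline\Omega$, which is impossible.

If (b) fails, choose $f_n$ violating \eqref{wobs} with $T=n^2$ and $C=n$. Let $t_n$ maximize $e^{t/n}\|S(t)f_n\|$ on $[0,n^2]$, and normalize so that $\|S(t_n)f_n\|=1$. Then $\|f_n\|\ge e^{-\|B\|t_n}$, and
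\[
\tfrac12e^{-\|B\|t_n}+n\Big(\int_0^{n^2}\|\chi S(t)f_n\|^2dt\Big)^{1/2}<\|S(n^2)f_n\|\le e^{t_n/n-n}\le1 .
\]
So the integral tends to $0$ and $t_n\to\infty$. The functions $U_n(t)=S(t_n-t)f_n$ solve the system with coefficients $-A_j,-B$, and $\|U_n(t)\|\le e^{t/n}$ on $[0,t_n]$. Apply Lemmas \ref{comp} and \ref{ray} to that system with $T_n=\min(t_n,n)$. We get a standing pair $(F,M')$ for which $iM'-B_F$ has an eigenvalue with nonnegative real part. Since $(F,-M')$ is also standing, $\nu_*\le0$.
\end{proof}

To treat higher norms, let $\Theta_h$ denote translation by $h\in\R^d$. Call a bounded operator $K$ on $L^2(\R^d)$ \emph{smooth} if $h\mapsto\Theta_hK\Theta_{-h}$ is $C^\infty$ in operator norm. Products and inverses of smooth operators are smooth, and so is multiplication by $\chi$. All iterated commutators of a smooth operator with the $\partial_{x_j}$ are bounded. Hence it preserves $H^s$ for each integer $s\ge0$.

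\begin{proof}[Proof of Theorem \ref{t1}]
Clearly (c) implies (b).

\emph{(b) implies (a).} We may assume $\nu_*<\infty$. The pairs $(U_0,e^{\nu t}U)$ in (b) form a closed subspace of $L^2\times L^2$. By the open mapping theorem, $U$ can be chosen with $\|e^{\nu t}U\|\le C\|U_0\|$. By Lemma \ref{pairs}(e) there are a standing pair and a vector $r\ne0$ with $(iM+B_E)r=\nu_*r$. Take a generating sequence, and choose solutions $U_n$ as above with initial values $e^{i\xi_n\cdot x}r$. A subsequence of $e^{i(\tau_nt-\xi_n\cdot x)}U_n$ has a weak limit $W$ with $e^{\nu t}W\in L^2((0,\infty)\times\Omega)$. Lemma \ref{pass} gives $W=e^{-\nu_*t}r$ for $t>0$. Hence $\nu<\nu_*$.

\emph{(a) implies (c).} Choose $\nu<\nu'<\nu''<\nu_*$ and put $G=\nu''-\cL$. By Lemma \ref{obs}(b), an inequality \eqref{wobs} holds for each of the groups $e^{tG}$ and $e^{tG^*}$.

We use two known facts on bounded control operators in Hilbert space. First, \eqref{wobs} for $e^{tG^*}$ implies that $y'=Gy+\chi u$ is exponentially stabilizable by a bounded feedback \cite[Theorem 3]{TWX}. Second, for a stabilizable system the Riccati equation
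\[
G^*P+PG-P\chi^2P+I=0
\]
has exactly one bounded self-adjoint solution for which $G_0=G-\chi^2P$ generates an exponentially stable semigroup \cite[Section 6.2]{CZ}.

This solution $P$ is smooth. Indeed, let $\chi_h=\Theta_h\chi$. The operator $P+\Delta$ solves the Riccati equation with $\chi_h$ in place of $\chi$ if
\[
\Delta=-\int_0^\infty e^{tG_0^*}\big[\Delta\chi^2\Delta+(P+\Delta)(\chi_h^2-\chi^2)(P+\Delta)\big]e^{tG_0}\,dt .
\]
For small $h$, the implicit function theorem gives a self-adjoint solution $\Delta(h)$ which is $C^\infty$ in $h$ and vanishes at $h=0$. Small bounded perturbations preserve exponential stability. Since $G$ commutes with translations, uniqueness gives $\Theta_hP\Theta_{-h}=P+\Delta(h)$, as required.

Let $P_1=P$, and let $P_2$ be the corresponding operator for $G^*$. By taking adjoints, $G-P_2\chi^2$ is exponentially stable. The closed loop reads
\begin{align*}
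X_t+(\cL+\chi^2P_1)X&=-\chi^2P_1(Y-X),\\
(Y-X)_t+(\cL+P_2\chi^2)(Y-X)&=0 .
\end{align*}
It is triangular, so its $L^2$ semigroup is $O((1+t)e^{-\nu''t})$. Its bounded terms are smooth. Therefore it is well posed in $H^s$, and a derivative of order $s$ of a solution solves the same system with a source bounded by $C\|(X,Y)\|_{H^{s-1}}$. Duhamel's formula and induction on $s$ bound the $H^s$ semigroup by a polynomial in $t$ times $e^{-\nu''t}$. This gives (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
If $(iM+B_E)r=\mu r$ and $|r|=1$, then $\re\mu=\re\langle Br,r\rangle$. This is positive unless $r\in\ker B$. So \eqref{crit} and Lemma \ref{pairs}(e) give $\nu_*>0$. If \eqref{crit} fails, then $B_E$ has the eigenvalue $0$ for some standing pair. Since $(E,0)$ is standing too, $\nu_*\le0$.

Now let $\nu_*>0$ and $X_t+\cL X=-\chi^2X$, $X(0)=f$. Take $T$ from \eqref{wobs} and put $I_T=\int_0^T\|\chi X\|^2dt$. The energy identity gives $2I_T\le\|f\|^2-\|X(T)\|^2$. Duhamel's formula gives $\|X(t)-S(t)f\|^2\le TI_T$ on $[0,T]$. Inserting these in \eqref{wobs}, we find
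\[
\|X(T)\|^2\le\tfrac12\|f\|^2+C\big(\|f\|^2-\|X(T)\|^2\big).
\]
Thus the solution operator at time $T$ has norm less than one. Higher norms are treated by the induction above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) By Lemma \ref{obs}(a) for $\cL^*$, the operator $\mathcal G=\int_0^TS(t)\chi^2S(t)^*dt$ is invertible. It is smooth, since conjugation by $\Theta_h$ only replaces $\chi$ by $\chi_h$. Extend $U_0,U_1$ to $X_0,X_1\in H^s(\R^d)$. The solution of
\[
X_t+\cL X=\chi^2S(T-t)^*\mathcal G^{-1}\big(X_1-S(T)X_0\big),\qquad X(0)=X_0,
\]
lies in $C([0,T];H^s)$ and has $X(T)=X_1$. We restrict it to $\Omega$.

(b) Choose $v\in\cV$ and $T'>T$ with $x_0+[0,T']v\subset\Omega$. By Lemma \ref{pairs}(c),(a) there is a limit pair $(E,0)$ with $A_E(\eta)=(v\cdot\eta)I$. Let $0\ne r\in E$. Suppose that every $U_0$ has a weak solution vanishing for $t>T$. As before, the open mapping theorem and Lemma \ref{pass} give a solution of $W_t+v\cdot\nabla W+B_EW=0$ in $\Omega$ which has initial value $r$ and vanishes for $t>T$. But $W=e^{-tB_E}r\neq0$ in a tube about the ray for $0<t<T'$, a contradiction.

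Finally, $T(\Omega)=\infty$ if $0\in\cV$, and $T(\overline\Omega)<\infty$ otherwise. For convex $\Omega$, contracting towards an interior point shows that $T(\Omega)=T(\overline\Omega)$.
\end{proof}

\section{Applications to the Saint-Venant equations}

Consider the two-dimensional Saint-Venant equations of \cite{YY}, linearized at depth $H^*$ and velocity $\mathbf w\in\R^2$. Let $c=\sqrt{gH^*}$ be the speed of gravity waves, $\kappa>0$ the drag coefficient and $f$ the Coriolis coefficient. In symmetric variables,
\[
A(\xi)=(\mathbf w\cdot\xi)I+c\begin{pmatrix}0&\xi^T\\ \xi&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&0&0\\0&\kappa&-f\\0&f&\kappa\end{pmatrix}.
\]
For $|\omega|=1$ the eigenvalues of $A(\omega)$ are simple. The eigenvectors $(0,\omega^\perp)$ and $(1,\pm\omega)/\sqrt2$ have group velocities $\mathbf w$ and $\mathbf w\pm c\,\omega$. Remark \ref{r1} gives
\[
\nu_*=\begin{cases}\kappa,&\mathbf w=0,\\ \kappa/2,&|\mathbf w|=c,\\ +\infty,&\text{otherwise.}\end{cases}
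\]
So every uniform state can be stabilized. This includes the state of rest, for which the assumption of \cite{YY} fails. If $0<|\mathbf w|\ne c$, every rate is attainable and exact controllability holds, even when $B$ is replaced by an arbitrary matrix.

Take the channel $(0,L)\times(0,1)$ with all four sides actuated, and let $\mathbf w=(W^*,0)$ with $0<W^*<c$. A ray with velocity $v$ can stay in the closed channel for time $T$ exactly when $Tv\in[-L,L]\times[-1,1]$. No gravity wave can do so once this rectangle lies inside the open disc of centre $T\mathbf w$ and radius $cT$. The threshold is $(L+W^*T)^2+1=c^2T^2$. Hence the minimal control time is
\[
\max\left\{\frac{L}{W^*},\ \frac{W^*L+\sqrt{c^2L^2+c^2-W^{*2}}}{c^2-W^{*2}}\right\}.
\]

A mean flow helps in the same way for any system \eqref{sys}. Group velocities are homogeneous of degree zero, so $\cV$ is a semi-algebraic set of dimension at most $d-1$. Replacing $A_j$ by $A_j+w_jI$ translates $\cV$ by $\mathbf w$. Thus, for $\mathbf w$ outside a compact null set, the convected system is exactly controllable and can be stabilized at any rate, whatever $B$ is.

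\section{A three-dimensional example}\label{se5}

We now prove Theorem \ref{t3}. In this section complex numbers abbreviate pairs of real unknowns. Let $U=(u,w,p)\in\C^3\cong\R^6$ and $z=x_1+ix_2$. Define
\[
A(\xi)U=\overline{\Gamma(\xi)U},\qquad
\Gamma(\xi)=\begin{pmatrix}0&0&\xi_1+i\xi_2\\0&\xi_3&\xi_1-i\xi_2\\ \xi_1+i\xi_2&\xi_1-i\xi_2&0\end{pmatrix},
\]
and $BU=(0,0,p)$. Since $\Gamma^T=\Gamma$, the real-linear map $A(\xi)$ is symmetric on $\R^6$. Condition \eqref{ssc} holds with $e=I_2$.

\emph{The group velocities stay away from zero.} The map $A(\xi)$ has square $\Gamma^*\Gamma$ and anticommutes with multiplication by $i$. Its eigenvalues are therefore plus and minus the singular values of $\Gamma$. If $\xi_1+i\xi_2=\varrho e^{i\varphi}$, then $\Gamma(\xi)=Q\,\Gamma(\varrho,0,\xi_3)\,Q$ with $Q=\operatorname{diag}(e^{2i\varphi},1,e^{-i\varphi})$. So the eigenvalues of $A(\xi)$ are $\pm\mu_j(\varrho,\xi_3)$, where $\mu_1,\mu_2,\mu_3$ are those of the real symmetric matrix $\Gamma(\varrho,0,\xi_3)$.

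On the half circle $(\varrho,\xi_3)=(\cos\alpha,\sin\alpha)$, $|\alpha|\le\pi/2$, Rellich's theorem lets us take the $\mu_j$ analytic in $\alpha$. The squared length of the group velocity is $\mu_j^2+(d\mu_j/d\alpha)^2$. Moreover
\[
\mu_1\mu_2\mu_3=-\varrho^2\xi_3 .
\]
At $\xi_3=0$ this product has a simple zero. At $\varrho=0$ it has a double zero, and two of the $\mu_j$ vanish. Hence every zero of each $\mu_j$ is simple. By compactness, $0\notin\cV$.

\emph{Standing waves at the wall.} Fix a real $\psi\in C_c^\infty(0,1)$, $\psi\ne0$. For $k\ge2$ let $\Phi_k=(u,w,p)$ with
\[
u=\psi(x_3)\big((k-1)z^{k-2}-k\bar zz^{k-1}\big),\qquad w=\psi(x_3)z^k,\qquad p=-\frac{\psi'(x_3)z^{k+1}}{2(k+1)} .
\]
These functions are built from Bitsadze's solutions $(1-|z|^2)z^{k-1}$ of the homogeneous Dirichlet problem for $\partial_{\bar z}^2$ \cite{Bit}. Direct differentiation gives
\[
\Gamma(\partial)\Phi_k=\big(2\partial_{\bar z}p,\ \ \partial_{x_3}w+2\partial_zp,\ \ 2\partial_{\bar z}u+2\partial_zw\big)=0 .
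\]
Hence $\cL^*\Phi_k=(0,0,p)$. The function $\Phi_k$ vanishes near the ends of the pipe. On $|z|=1$ we have $u=-\psi z^{k-2}$, so that
\[
\Gamma(\bn)\Phi_k=(zp,\ \bar zp,\ zu+\bar zw)=(zp,\ \bar zp,\ 0).
\]
Since $|p|\le C/k$ and $\|\Phi_k\|\ge\|w\|\ge ck^{-1/2}$, we obtain
\begin{equation}\label{quasi}
\|\cL^*\Phi_k\|+\|A(\bn)\Phi_k\|_{L^2(\partial\Omega)}\le Ck^{-1/2}\|\Phi_k\| .
\end{equation}

Suppose that every $U_0\in L^2(\Omega)$ has a square-integrable solution with square-integrable signals. The triples $(U_0,U,g)$ satisfying \eqref{green} form a closed subspace of the product of the three $L^2$ spaces. So we can arrange $\|U\|+\|g\|\le C\|U_0\|$. Take $U_0=\Phi_k$ and $\phi=\vartheta(t/T)\Phi_k$ on $\overline\Omega$, where $\vartheta\in C_c^\infty(\R)$ and $\vartheta(0)=1$. Then \eqref{green} and \eqref{quasi} give
\[
1\le C\big(T^{-1/2}+T^{1/2}k^{-1/2}\big).
\]
This fails for $T=\sqrt k$ and large $k$. Theorem \ref{t3} is proved. \qed

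\begin{remark}
For solutions obeying the usual energy inequality, $\zeta_+$ is square integrable whenever $\zeta_-$ is. Under a strictly dissipative law, such as $\zeta_-=0$, both are. So neither square-integrable controls nor strictly dissipative laws stabilize this system exponentially in $L^2$, although the law of Corollary \ref{c1} does.
\end{remark}

\section{Concluding remarks}

For symmetric hyperbolic systems with constant coefficients, controlled from the whole boundary, the standing pairs are the only obstruction to exponential stabilization, and \eqref{nu} gives the optimal rate. The domain affects the control time but not the rate. The source matrix affects the rate but not exact controllability.

Three questions are left open. The first is to characterize the systems and domains for which square-integrable signals or static laws suffice. The wall in Section \ref{se5} contains straight lines, and we do not know whether the same failure can occur in a ball. The second is to find the optimal rate when only part of the boundary is actuated, as with the gates and spillway of \cite{YY}. The third concerns variable coefficients, for which Step 1 of Lemma \ref{ray} needs a substitute.

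\end{document}
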